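# Two Transmissions on Average Remove the Dispersion Penalty When the Receiver Chooses the Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies incremental redundancy (IR) over a discrete memoryless channel with capacity $C$ and dispersion $V>0$, with common randomness and noiseless feedback. The expected latency is at most $\ell$, the expected number of transmissions is at most a fixed $r>1$, and the error probability is at most $1/\ell$. If the increments are fixed in advance, every code falls short of $\ell C$ by order at least $\sqrt{\ell}$. We show that the shortfall becomes $o(\sqrt\ell)$ when the receiver requests the lengths. Two transmissions on average, never more than four, and $O(\log\log\log\ell)$ feedback bits on average suffice.

For every $r>1$ we determine the exact coefficient of $\sqrt\ell$, and show that returning all channel outputs after each transmission does not improve it. The usual i.i.d. random codebook cannot remove the penalty in this way when its reverse dispersion is positive, as on the binary symmetric channel. Our construction is a tree of codebooks that lets the receiver measure the information density of a codeword it cannot decode. For finite i.i.d. sources, the same idea attains the optimal second-order terms of data exchange and of degraded secret key agreement with three messages. The results are asymptotic, and the normalized remainders vanish very slowly.

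## I. Introduction

This section reviews earlier work on IR with few transmissions, first on fundamental limits and then on system design. It then lists the contributions of the paper.

### A. Limited Decoding Times in Information Theory

A block code of length $n$ with small error probability carries less than $nC$ nats by a dispersion penalty of order $\sqrt n$ [2]. Polyanskiy, Poor and Verdú [3] reduced the penalty to $O(\log\ell)$ by allowing a decoding attempt after every symbol. See [5] for recent work on the logarithmic term.

Chen, Williamson, Seshadri and Wesel [1] asked how much of this gain survives when decoding attempts are limited. For IR with noiseless transmitter confirmation (NTC), they showed that attempts spaced $I$ symbols apart cost $O(I)$ nats. They also optimized schedules with a few transmissions numerically. The time at which decoding first becomes possible fluctuates by order $\sqrt\ell$, so a spacing of $o(\sqrt\ell)$ requires an unbounded number of attempts. For a bounded number of preassigned decoding times, the penalty achieved by Yavas, Kostina and Effros [4] is $\sqrt{\ell}$ times the square root of an iterated logarithm.

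Interactive source coding shows the same pattern. The protocols for Slepian–Wolf coding in [6], data exchange in [7] and secret key agreement in [8] send hash bits in small steps until an acknowledgment arrives. Their number of rounds grows polynomially with the blocklength; see also [9].

A party that could see the accumulated information density would not need small steps. It could compute the deficit and cover it at once, as in multistage sampling of an observed random walk [10]. A transmitter that is sent every channel output can do this. The receiver apparently cannot, because the information density depends on the codeword that it has just failed to decode.

### B. Requested Increments in Practical Systems

Fixed schedules for practical codes are optimized in [1], [11], [12]. An alternative, which [1] contrasts with its own setting, is the reliability-based IR of Visotsky et al. [13], where the receiver tells the transmitter how much more to send. Coşkun et al. [14] recently used channel statistics to predict the required redundancy. Noise levels can also be estimated from a syndrome [15] or from error-estimating codes [16].

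Removing the dispersion penalty requires a very accurate and very cheap estimate. On the binary symmetric channel (BSC), the receiver must learn the realized number of bit flips to within $o(\sqrt n)$, without decoding, at a cost of $o(\sqrt n)$ nats. Pilot symbols reach this accuracy only if almost every symbol is a pilot. This paper shows that such an estimate nevertheless exists.

### C. Main Contributions

The channel results assume a known channel, common randomness and noiseless feedback. Complexity is not restricted.

1. **Measuring without decoding (Thm. 4).** If the information density has positive variance and a finite fourth moment, there is a code structure that costs $o(\sqrt n)$ nats and reveals the information density of the transmitted word to within $o(\sqrt n)$.
2. **The exact second-order term (Thms. 1 and 2).** For every discrete memoryless channel (DMC) with $V>0$ and every fixed $r>1$, we find the coefficient of $\sqrt\ell$, with error probability $1/\ell$ or with zero error under NTC. It vanishes exactly when $r\ge2$.
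3. **Two obstructions (Thm. 3).** For every fixed $r$, a penalty of order $\sqrt\ell$ remains if the increments are fixed. It also remains for receiver-chosen increments if the codebook is i.i.d. from a capacity-achieving input with positive reverse dispersion.
4. **Three messages for source problems (Thm. 5 and Cor. 1).** For finite i.i.d. sources, three messages attain the second-order terms of [7] and [8].

The construction combines familiar ingredients: soft covering [17], hash trees [18], and the iteration of a simple element as in Moore and Shannon [19]. The new step, to our knowledge, is Lemma 1. It shows that repeated clipping of a rare tail can make a sum arbitrarily small while keeping it almost perfectly correlated with its original value.

### D. Organization

Sec. II defines the model and states the coding theorems. Sec. III constructs the tree of codebooks, and Sec. IV builds a rate-compatible code from it. Sec. V treats source coding, and Sec. VI concludes. Appendix A proves Lemma 1, and Appendix B proves the converses.

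## II. IR with a Limited Number of Transmissions

This section defines three classes of IR codes and states their second-order performance.

### A. Notation and Definitions

Logarithms are natural, and $\log_{(j)}$ is the $j$-fold iterated logarithm. We write $x^+=\max\{x,0\}$ and $\|A\|_p=(\mathbb E|A|^p)^{1/p}$. The standard normal variable $G$ has density $\phi$, distribution function $\Phi$ and tail $Q=1-\Phi$.

We use the following normal approximation. Suppose a sum of independent variables has variance $\sigma^2$, and the third absolute central moments of its terms add up to $\beta_3$. Then the standardized sum is within $\beta_3/\sigma^3$ of $G$, both in Kolmogorov distance (Berry–Esseen) and in the Wasserstein distance $W_1$ [20].

For a DMC $P_{Y|X}$ with capacity-achieving output distribution $P_Y^*$, let
$$i(x;y)=\log\frac{P_{Y|X}(y|x)}{P_Y^*(y)},\qquad V(x)=\operatorname{Var}[i(x;Y)\mid X=x].$$
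The dispersion $V$ is the minimum of $\sum_xP_X(x)V(x)$ over capacity-achieving $P_X$. For a minimizing $P_X$, the variable $i(X;Y)$ has mean $C$ and variance $V$. The accumulated information density is
$$S_t=i(X^t;Y^t)=\sum_{j\le t}i(X_j;Y_j).$$

**Definition 1.** An $(\ell,M,r,\epsilon)$ *IR code* consists of the following.

1. Common randomness $U$ and an independent message $W$, uniform on $\{1,\dots,M\}$.
2. A random number $K\ge1$ of transmissions with lengths $I_j\ge1$. Put $n_j=I_1+\dots+I_j$ and $n_0=0$. Whether transmission $j$ takes place, its length, and all its symbols are functions of $(U,W,Y^{n_{j-1}})$.
3. A decision $\hat W$ that is a function of $(U,I_1,\dots,I_K,Y^\tau)$, where $\tau=n_K$.

These must satisfy $\mathbb E[\tau]\le\ell$, $\mathbb E[K]\le r$ and $\mathbb P[\hat W\ne W]\le\epsilon$.

This class is deliberately generous. The transmitter sees all outputs after each transmission, and the receiver is told the lengths and the stopping time for free. In particular, NTC is allowed.

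**Definition 2.** Consider an IR code with $X_t=f_t(U,W)$ for all $t$, so that the transmitter sends a prefix of one rate-compatible codeword.

- The code is *receiver-driven* if each $I_j$, and each decision to stop, depends only on $U$ and the outputs received so far.
- The code has *fixed increments* if $I_1,I_2,\dots$ depend only on $U$. Its stopping rule may be any rule allowed by Definition 1.

The IR-NTC systems of [1] have fixed increments.

Let $M^*(\ell,r)$ be the largest $M$ for which an $(\ell,M,r,1/\ell)$ IR code exists. Let $M^*_{\rm rd}(\ell,r)$ be the same maximum over receiver-driven codes, and let $M^*_0(\ell,r)$ be the maximum over $(\ell,M,r,0)$ IR codes.

### B. The Second-Order Term

Define
$$\psi(z)=\mathbb E(G+z)^+=\phi(z)+z\Phi(z),\qquad g(\beta)=\psi(\Phi^{-1}(\beta)),\qquad g(0)=0 .$$
At $\beta=\Phi(z)$ we have $g'(\beta)=\Phi(z)/\phi(z)$, which increases with $z$. Hence $g$ is continuous, increasing and convex on $[0,1)$. Put
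$$\kappa(r)=g\big((2-r)^+\big),\qquad r>1 .$$
For example, $\kappa(1.1)\approx1.329$, $\kappa(1.5)\approx0.399$ and $\kappa(1.9)\approx0.047$. We have $\kappa(r)=0$ exactly when $r\ge2$.

**Theorem 1.** For a DMC with $V>0$ and any fixed $r>1$, each of $\log M^*(\ell,r)$, $\log M^*_{\rm rd}(\ell,r)$ and $\log M_0^*(\ell,r)$ equals
$$\ell C-\kappa(r)\sqrt{V\ell}+o(\sqrt\ell).\tag{1}$$

Appendix B proves the converse. Achievability follows from the next theorem, which does not need finite alphabets. For $r>2$, use the code for $r=2$.

**Theorem 2.** Fix a stationary memoryless channel and an input distribution $P_X$. Suppose the information density $i(X;Y)$ has mean $C>0$, variance $V>0$ and a finite fourth moment. Fix $r\in(1,2]$. For all large $\ell$ there is a receiver-driven $(\ell,M,r,1/\ell)$ code with
$$\log M\ge\ell C-\kappa(r)\sqrt{V\ell}-O\!\left(\frac{\sqrt\ell}{(\log_{(2)}\ell)^{1/7}}\right).\tag{2}$$
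It satisfies $K\le4$ and $\mathbb P[K\ge3]\to0$, and uses $O(\log_{(3)}\ell)$ feedback bits on average. If the receiver also returns its decision and the procedure is repeated until an NTC is sent, the result is an $(\ell,M,r,0)$ code.

The proof occupies Sec. IV. The theorem applies to the additive white Gaussian noise channel with Gaussian input. There Wald's identity shows that the code of Sec. IV meets the expected power constraint $\mathbb E\sum_{t\le\tau}X_t^2\le P\ell$.

To compare with [4], fix $\epsilon\in(0,1)$ and allow the transmitter to send nothing, as is allowed there. Run the code for $r=2$ and latency $\ell'$ with probability $(1-\epsilon)/(1-1/\ell')$. This gives
$$\log M\ge \frac{\ell C}{1-\epsilon}-o(\sqrt\ell)$$
with at most four transmissions. The difference between the models is that the receiver chooses the lengths.

### C. Fixed Increments and I.I.D. Codebooks

The next theorem shows that neither a better code on a fixed schedule, nor a better schedule for the usual random code, can remove the penalty.

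**Theorem 3.** Fix a DMC with $V>0$ and $r>1$. Consider $(\ell,M,r,1/\ell)$ codes with $\ell\to\infty$.

(a) If the codes have fixed increments, then
$$\liminf\frac{\ell C-\log M}{\sqrt{V\ell}}\ge\frac{\sqrt{2\pi}}{16r}.\tag{3}$$

(b) Suppose the codes are receiver-driven. Suppose also that $U$ consists of a codebook with i.i.d. entries from a fixed capacity-achieving $P_X$, together with independent auxiliary randomness. If the reverse dispersion $\tilde V=\mathbb E\operatorname{Var}[i(X;Y)\mid Y]$ is positive, then (3) holds with $\tilde V$ in place of $V$.

Appendix B contains the proof. In (b), the receiver may compute its requests from the entire codebook and all its observations. On the BSC, $\tilde V=V$.

## III. Measuring the Information Density without Decoding

This section constructs the code structure behind Thm. 2. Suppose both terminals know a random object $T$, and all codewords are drawn from $P_{X^n|T}$. The receiver can then compute $v=i(T;Y^n)$ without decoding. The information density left for the message is $S_n-v$. We therefore want $v$ to be small and yet to determine $S_n$. Put
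$$\eta_n=\sqrt{\log_{(3)}n\,/\log_{(2)}n}.$$

**Theorem 4.** Let $(X_t,Y_t)$ be i.i.d. and satisfy the moment assumptions of Thm. 2. For all large $n$ there is a Markov chain $T\to X^n\to Y^n$, and an affine function $\hat S$ of $v=i(T;Y^n)$, such that
$$\|v\|_2+\|S_n-\hat S\|_2=O(\eta_n\sqrt n).\tag{4}$$

### A. Repeated Clipping

The mechanism is visible for a Gaussian variable. Replace $G$ by $\max\{G,-a\}$, where $a$ is large, and let $p=Q(a)$. The standard deviation falls by a fraction of about $p$. The correlation with $G$ falls only by about $p/a^2$, because a Gaussian that passes $-a$ passes it by only about $1/a$.

Summing many independent copies restores normality, so the operation can be repeated. After $L$ repetitions with $1\ll pL\ll a^2$, the amplitude is small and the correlation is still close to one.

To make this precise, set
$$k=\lceil(\log n)^{12}\rceil,\qquad L=\Big\lfloor\frac{\log n}{2\log k}\Big\rfloor,\qquad b=\lfloor n/k^L\rfloor,\tag{5}$$
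and let $a>1$ be the unique solution of $LQ(a)=4\log a$. Then $a^2\sim2\log L\sim2\log_{(2)}n$.

Let $\xi_1,\xi_2,\dots$ be i.i.d. with variance $V>0$ and a finite fourth moment. A *clipping sequence* consists of pairs $(s_d,v_d)$, $0\le d\le L$, starting from $s_0=v_0=\xi_1+\dots+\xi_b$. Let $\mu_d$ and $\sigma_d$ be the mean and standard deviation of $v_d$. Level $d+1$ is formed from $k$ independent copies $(s_{d,c},v_{d,c})$ of level $d$ by
$$s_{d+1}=\sum_{c=1}^ks_{d,c},\qquad v_{d+1}=\Big(\sum_{c=1}^kv_{d,c}-t_d\Big)^++\Delta_d,\qquad t_d=k\mu_d-a\sqrt k\,\sigma_d .\tag{6}$$
Here $\Delta_d$ is any random variable with $\|\Delta_d\|_4\le4$. It may depend on the copies. We identify $s_L$ with $\xi_1+\dots+\xi_{bk^L}$.

**Lemma 1.** The following hold for all large $n$, uniformly over clipping sequences.

(a) If levels $0,\dots,d$ have been formed and $d\ge1$, then $a/2\le\mu_d/\sigma_d\le2a$.

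(b) There is an affine function $\hat s$ of $v_L$ with
$$\|v_L\|_2+\Big\|\sum_{t\le n}\xi_t-\hat s\Big\|_2=O(\eta_n\sqrt n).$$

Appendix A contains the proof.

### B. A Tree of Codebooks

Random coding performs the clipping in (6). The next lemma is a form of the soft-covering argument [17].

**Lemma 2.** Let random variables $v,x,R$ satisfy $e^{v}=e^x+R$, where $R\ge0$, $\mathbb E R\le1$ and $\mathbb Ee^{-v}\le1$. Then $\|v-x^+\|_4\le3.2$.

*Proof.* Put $\Delta=v-x^+$. Then $e^\Delta\le1+R$. If $x\ge0$ then $\Delta\ge0$, and otherwise $\Delta=v$. Hence $e^{-\Delta}\le1+e^{-v}$. It follows that $\mathbb Ee^{|\Delta|}\le4$, and so $\mathbb E\Delta^4\le96<3.2^4$. ∎

*Proof of Thm. 4.* Take $\xi_t=i(X_t;Y_t)$. For each $d$ we construct a Markov chain $T_d\to X^{bk^d}\to Y^{bk^d}$, and let $v_d=i(T_d;Y^{bk^d})$. Start with $T_0=X^b$.

Given level $d$, concatenate $k$ independent copies to obtain $\mathbf T\to\mathbf X\to\mathbf Y$. Then $i(\mathbf T;\mathbf Y)=\sum_cv_{d,c}$. For large $n$ the threshold $t_d$ is nonnegative. Indeed $t_0=kbC-a\sqrt{kbV}$, and Lemma 1(a) gives $t_d\ge a\sigma_d(k/2-\sqrt k)$ for $d\ge1$. Let $N_d=\lceil e^{t_d}\rceil$, so that $0\le\log N_d-t_d\le\log2$.

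Let $T_{d+1}$ be a list of $N_d$ entries. One entry, at a uniformly random position, is $\mathbf T$. The others are copies of $\mathbf T$, independent of each other and of everything else. Then $T_{d+1}\to\mathbf X\to\mathbf Y$ is a Markov chain. The list is i.i.d. and independent of the special position. The law of $\mathbf Y$ given the list is therefore the uniform mixture of its laws given the entries. Hence
$$e^{v_{d+1}}=\frac1{N_d}\sum_{j=1}^{N_d}e^{i(T_{d+1}(j);\mathbf Y)}=\exp\Big\{\sum_cv_{d,c}-\log N_d\Big\}+R,$$
where $R$ collects the entries other than $\mathbf T$.

Those entries are independent of $\mathbf Y$, so $\mathbb ER=(N_d-1)/N_d\le1$. Also $\mathbb Ee^{-v_{d+1}}\le1$, as for any information density. Lemma 2 now gives (6) with $\|\Delta_d\|_4\le3.2+\log2<4$.

Take $T=T_L$, and let the remaining $n-bk^L$ pairs be independent of this construction. Lemma 1(b) gives (4). ∎

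## IV. A Rate-Compatible Code with Requested Increments

This section proves Thm. 2. The second transmission covers the deficit that the receiver has measured. The third and fourth are rarely used and serve to reduce the error probability.

### A. The Code

For a large real parameter $\nu$, set
$$\gamma=\nu C,\qquad M=\lfloor e^\gamma/\nu^2\rfloor,\qquad\lambda=(\log_{(2)}\nu)^{-1/7},\qquad u=\lceil\lambda\sqrt\nu\rceil,$$
$$z=\Phi^{-1}(2-r+\lambda),\qquad n=I_1=\lfloor\nu+z\sqrt{\nu V}/C\rfloor .$$
Then $|z|=O(\sqrt{\log_{(3)}\nu})$ and $\eta_n^2=O(\lambda^7\log_{(3)}\nu)$. In particular, $\eta_n\sqrt n=o(u)$.

The common randomness consists of $T$ from Thm. 4 and $M$ codewords. Given $T$, their first $n$ symbols are drawn independently from $P_{X^n|T}$. All later symbols are i.i.d. from $P_X$.

After the first transmission, the receiver computes $v$ and $\hat S$. Write $\lceil x\rceil_u$ for the least positive multiple of $u$ that is at least $x$. The later increments are
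$$I_2=\Big\lceil\frac{(\gamma+v-\hat S)^++2u}{C}\Big\rceil_u,\qquad I_3=\Big\lceil\frac{2(v^++x_3)}C\Big\rceil_u,\qquad I_4=\Big\lceil\frac{2x_4}C\Big\rceil_u .\tag{7}$$
Here $x_3=A\sqrt{\nu\log_{(2)}\nu}$ and $x_4=A\sqrt{\nu\log\nu}$, for a large constant $A$.

At time $n_j$ the receiver stops and outputs a message $m$ if
$$i(X^{n_j}(m);Y^{n_j})-v\ge\gamma .\tag{8}$$
If there is no such message, it requests the next increment. At time $n_4$ it stops in any case.

For the analysis, let the channel act on the whole infinite codeword of $W$. Then $(T,X^n(W),Y^n)$ has the law in Thm. 4, and the later input-output pairs are i.i.d. and independent of this triple. Define the marginal failure events
$$\zeta_j=\{S_{n_j}-v<\gamma\}.$$
The event $K>j$ implies $\zeta_j$.

### B. The Decoding Error Trajectory

*First attempt.* We have $(\gamma-nC)/\sqrt{nV}=-z+o(\lambda)$. By (4) and the Berry–Esseen theorem,
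$$\mathbb P[\zeta_1]\le\mathbb P[v>\lambda\sqrt{nV}]+\mathbb P[S_n<\gamma+\lambda\sqrt{nV}]\le Q(z)+\frac\lambda{\sqrt{2\pi}}+o(\lambda).\tag{9}$$

*Second attempt.* If $S_n\ge\hat S-u$ and $S_{n_2}-S_n\ge CI_2-u$, then (7) rules out $\zeta_2$. The length $I_2$ is independent of the pairs after time $n$, and $\mathbb EI_2=O(\sqrt{\nu\log_{(3)}\nu})$. Chebyshev's inequality gives
$$\mathbb P[\zeta_2]\le\frac{\|S_n-\hat S\|_2^2+V\,\mathbb EI_2}{u^2}=O(\lambda^5\log_{(3)}\nu).\tag{10}$$

*Third and fourth attempts.* Since $\mathbb Ee^{-i(X;Y)}\le1$ and the variance is finite, there is a constant $c>0$ with
$$\mathbb Ee^{-t(i(X;Y)-C)}\le e^{ct^2},\qquad0\le t\le1/2 .$$
Thus $\mathbb P[S_n-nC<-x]\le e^{-x^2/(4cn)}$ for $0\le x\le cn$. Define
$$\Xi=\sup_{j\ge0}\{Cj/2-(S_{n+j}-S_n)\}.$$
With $t_*=\min\{1/2,C/(2c)\}$, the maximal inequality for nonnegative supermartingales gives $\mathbb P[\Xi>x]\le e^{-t_*x}$.

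For $j=3,4$ we have $n_j-n\ge2(v^++x_j)/C$, and hence $S_{n_j}-v\ge S_n+x_j-\Xi$. Also $\gamma-nC\le x_j/3$ for large $\nu$. So $\zeta_j$ implies $S_n-nC<-x_j/3$ or $\Xi>x_j/3$. For $A$ large enough,
$$\mathbb P[\zeta_3]\le1/\log\nu,\qquad\mathbb P[\zeta_4]\le\nu^{-2}.\tag{11}$$

*Incorrect messages.* Condition on $T$, $W$ and the whole output sequence, and fix $m\ne W$. By the definition of $v$, the conditional mean of $e^{i(X^n(m);Y^n)}$ is $e^v$. Therefore $e^{i(X^t(m);Y^t)-v}$, $t\ge n$, is a nonnegative martingale with mean one. It ever reaches $e^\gamma$ with probability at most $e^{-\gamma}$. The error probability is thus at most
$$Me^{-\gamma}+\mathbb P[\zeta_4]\le2\nu^{-2}.\tag{12}$$

### C. Transmissions, Latency and Feedback

Since $Q(z)=r-1-\lambda$, (9) and (10) give, for large $\nu$,
$$\mathbb EK\le1+\mathbb P[\zeta_1]+2\,\mathbb P[\zeta_2]\le r-\lambda/2 .\tag{13}$$
Also $\mathbb P[K\ge3]\le\mathbb P[\zeta_2]\to0$.

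The expected latency satisfies
$$\mathbb E\tau\le n+\mathbb EI_2+\mathbb E[I_3;\zeta_2]+I_4\,\mathbb P[\zeta_3].$$
By (10), $x_3\mathbb P[\zeta_2]=O(\sqrt\nu\,\lambda^{3/2}\log_{(3)}\nu)=o(u)$. Together with (4) and (11), this shows that the last two terms are $O(u)$.

For the first two terms, (4) and the $W_1$ normal approximation give
$$\begin{aligned}C(n+\mathbb EI_2)&\le nC+\mathbb E(\gamma-S_n)^++O(u)\\&=\gamma+\mathbb E(S_n-\gamma)^++O(u)\\&=\gamma+\sqrt{\nu V}\,\psi(z)+O(u).\end{aligned}$$
Here $\psi(z)=g(2-r+\lambda)=\kappa(r)+O(\lambda)$. Hence, for some constant $c'$,
$$\mathbb E\tau+1\le\nu+\kappa(r)\sqrt{\nu V}/C+c'\lambda\sqrt\nu .\tag{14}$$
Given $\ell$, choose $\nu$ so that the right side equals $\ell$. Then $\log M\ge\nu C-3\log\nu$ gives (2), and the bound (12) is below $1/\ell$.

The feedback consists of one bit per attempt and, when needed, the integers $I_2/u$ and $I_3/u$. A positive integer $j$ has a prefix-free description with at most $2\log_2j+1$ bits. Both integers have expectation at most a power of $\log_{(2)}\nu$. By Jensen's inequality, the expected feedback is $O(\log_{(3)}\ell)$ bits.

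Finally, repeat the procedure with fresh common randomness until the decision is correct. By symmetry among the messages, the repetitions are i.i.d. By Wald's identity and (12), repetition multiplies $\mathbb E\tau$ and $\mathbb EK$ by at most $(1-2\nu^{-2})^{-1}$. The slack in (13) and (14) absorbs this factor. This completes the proof of Thm. 2. ∎

## V. Source Coding with Three Messages

This section applies Lemma 1 to a tree of hash functions. Alice observes $X^n$ and Bob observes $Y^n$, where the pairs are i.i.d. with a known law on finite alphabets. They share public randomness. Write $h(x|y)=-\log P_{X|Y}(x|y)$, and measure lengths in nats.

### A. Slepian–Wolf Coding at the Realized Length

**Theorem 5.** There is a protocol with three messages (Alice, Bob, Alice) and prefix-free transcripts with the following property. With probability tending to one, Bob recovers $X^n$ and the total length of the three messages is at most $h(X^n|Y^n)+o(\sqrt n)$.

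*Proof.* First suppose that $h(X|Y)$ has positive variance. Take $\xi_t=\log|\mathcal X|-h(X_t|Y_t)$.

At level $d$, a block of $bk^d$ symbols has a label $H_d$ in a set of size $e^{B_d}$. The label is computed from Alice's symbols using a collection $F_d$ of public hash functions. Define
$$v_d=B_d+\log P(H_d\mid Y^{bk^d},F_d).$$
Start with $H_0=X^b$ and $B_0=b\log|\mathcal X|$.

To form $H_{d+1}$, apply a uniformly random function to the tuple of labels of $k$ independent level-$d$ copies. Let $B_{d+1}$ be $kd$-independent shorthand for $kB_d-t_d$ rounded up to a multiple of $\log2$. It is positive because $\mu_d\le B_d$. Separating the true tuple from the tuples that collide with it gives
$$e^{v_{d+1}}=\exp\Big\{\sum_cv_{d,c}-(kB_d-B_{d+1})\Big\}+R .$$
Each other tuple collides with probability $e^{-B_{d+1}}$, so $\mathbb ER\le1$. There are $e^{B_{d+1}}$ labels, so $\mathbb Ee^{-v_{d+1}}\le1$. Lemma 2 again gives (6).

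By Lemma 1, once Bob has $H_L$ he can compute $v=v_L$ and an estimate $\hat h$ of $h_n=h(X^n|Y^n)$ such that
$$\|v\|_2+\|\hat h-h_n\|_2=O(\eta_n\sqrt n).\tag{15}$$
If $h(X|Y)$ has zero variance, (15) holds with an empty label and $B_L=v=0$.

Let $u$ be $\sqrt{\eta_nn}$ rounded up to a multiple of $\log2$. The protocol is as follows.

1. Alice sends $H_L$.
2. Bob requests $B'=\lceil(\hat h+v-B_L)^++2u\rceil_u$ nats, using a prefix-free code for $B'/u$.
3. Alice sends an independent uniformly random hash of $X^n$ of length $B'$.

Bob outputs the most probable sequence that is consistent with both hashes.

Put
$$h'=-\log P(X^n\mid Y^n,H_L,F_L)=h_n+v-B_L\ge0 .$$
At most $e^{h'}$ sequences consistent with $H_L$ are at least as probable as $X^n$. By (15), with probability tending to one, $|v|\le u$ and $|\hat h-h_n|\le u$. On this event $h'+u\le B'\le h'+4u$, so the conditional error probability is at most $e^{-u}$. The request has length $O(\log n)$. The total length is therefore at most $h_n+6u$. ∎

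### B. Data Exchange and Secret Key Agreement

**Corollary 1.** For finite i.i.d. sources, three messages suffice for each of the following tasks.

(a) For $\epsilon\in(0,1)$, the parties can exchange $X^n$ and $Y^n$ with error probability at most $\epsilon$ and worst-case total length
$$n[H(X|Y)+H(Y|X)]+\sqrt{nV_1}\,Q^{-1}(\epsilon)+o(\sqrt n),$$
where $V_1=\operatorname{Var}[h(X|Y)+h(Y|X)]$.

(b) Let an eavesdropper observe $Z^n$, where $X\to Y\to Z$. For $\epsilon,\delta>0$ with $\epsilon+\delta<1$, the parties can generate an $(\epsilon,\delta)$-secret key in the sense of [8, Def. 1] of length
$$nI(X;Y|Z)-\sqrt{nV_2}\,Q^{-1}(\epsilon+\delta)-o(\sqrt n),$$
where $V_2=\operatorname{Var}[h(X|Z)-h(X|Y)]$.

By [7, Result 5] and [8], these expressions are optimal up to $o(\sqrt n)$ even with unlimited interaction.

*Proof.* (a) Use the hash tree with the roles reversed. Bob sends the top label of $Y^n$ and the type of $Y^n$. Alice estimates $h(Y^n|X^n)$ by (15). This also gives her an estimate of
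$$h(X^n|Y^n)=h(Y^n|X^n)+\log P(Y^n)-\log P(X^n).$$
She announces a length exceeding this estimate by about $2u$, and sends an independent hash of $X^n$ of that length. Bob recovers $X^n$ with probability tending to one.

Bob then sends $Y^n$ with a Shannon code for its law given $X^n$, the label and the hash functions. This takes at most $h(Y^n|X^n)+v-B_L+\log2$ nats. With probability tending to one, the total length is at most $h(X^n|Y^n)+h(Y^n|X^n)+O(u)$. Abort at the stated budget and apply the central limit theorem.

(b) Run the protocol of Thm. 5, with transcript $\Pi$ and public randomness $U$. Alice can generate the hash functions and attach them to her messages. They are independent of the sources and are not counted in $|\Pi|$.

Kraft's inequality gives $\mathbb E[e^{-|\Pi|}/P(\Pi|Z^n,U)]\le1$. Also,
$$P(X^n|Z^n,\Pi,U)\le \frac{P(X^n|Z^n)}{P(\Pi|Z^n,U)}.$$
Hence, with probability tending to one,
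$$-\log P(X^n|Z^n,\Pi,U)\ge h(X^n|Z^n)-h(X^n|Y^n)-7u .\tag{16}$$

Now hash $X^n$ to a key of length $B$. By the leftover hash lemma in its information-spectrum form [21], the total variation distance from an independent uniform key is at most $e^{-u/2}$ plus the probability that the left side of (16) is below $B+u$. Apply the central limit theorem to (16). For the stated key length, the disagreement probability is $o(1)$, and its sum with the secrecy parameter is at most $\epsilon+\delta$.

By [8, Prop. 2 and Remark 2], a protocol that yields an $(\epsilon',\delta')$-key also yields an $(\epsilon,\delta)$-key whenever $\epsilon'\le\epsilon$ and $\epsilon'+\delta'\le\epsilon+\delta$. This proves (b). ∎

## VI. Concluding Remarks

On a DMC with positive dispersion, a bounded expected number of transmissions costs order $\sqrt\ell$ when the increments are fixed. If the receiver may choose the increments, two transmissions on average reduce this cost to $o(\sqrt\ell)$, and no smaller fixed average does. A few feedback bits then achieve the same second-order term as returning all outputs after every transmission.

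The results make no claim about practical blocklengths. The tree in (5) needs an enormous $n$, decoding has exponential complexity, and the normalized remainder in (2) decays like a power of $1/\log\log\ell$. We have not determined the true order of the $o(\sqrt\ell)$ term for $r\ge2$. It is also open whether the maximum of four transmissions can be lowered at error probability $1/\ell$, and whether Thm. 4 has an efficiently computable counterpart.

## Appendix A: Proof of the Clipping Lemma

*Proof of Lemma 1.* Put $\delta=k^{-1/6}\le(\log n)^{-2}$, $p=Q(a)$ and $f(x)=\max\{x,-a\}$. The function $f$ is 1-Lipschitz and satisfies $|f(x)|\le|x|$. The implied constants in Steps 1–3 are absolute.

*Step 1: the Gaussian case.* Write $f(G)=G+\Omega$, where $\Omega=(-a-G)^+$. Integration by parts gives $\mathbb E[Gf(G)]=1-p$, so $\mathbb E[G\Omega]=-p$. Since $Q(a+t)\le pe^{-at}$,
$$\mathbb E\Omega^2=\int_0^\infty2t\,Q(a+t)\,dt\le2p/a^2 .$$
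Let $\omega^2=\operatorname{Var}f(G)=1-2p+\operatorname{Var}\Omega$. By Cauchy–Schwarz and the last display,
$$0\le\omega^2-(1-p)^2\le2p/a^2 .$$
For $a\ge2$ we also have $2/3\le\omega^2\le1-p$. Therefore
$$1-p\le\omega\le e^{-p/2},\qquad1\ge\frac{1-p}\omega\ge\frac{(1-p)^2}{\omega^2}\ge1-\frac{3p}{a^2}.\tag{17}$$

*Step 2: moments at one level.* Let $(s,w)$ be the standardized version of $(s_d,v_d)$, and let $\rho_d=\mathbb E[sw]$. We prove by induction that
$$\sigma_d\ge4,\qquad\mathbb Ew^4\le256 .\tag{18}$$
This holds at $d=0$ for large $n$, because $b\to\infty$ and $\mathbb Ew^4\to3$.

Take $k$ independent copies $(s_c,w_c)$. Put $\bar s=k^{-1/2}\sum_cs_c$ and $\bar w=k^{-1/2}\sum_cw_c$. By (6),
$$\tilde v:=\frac{v_{d+1}}{\sqrt k\,\sigma_d}=a+f(\bar w)+\Delta',\qquad\|\Delta'\|_4\le\delta .$$
We have $\mathbb E\bar w^4\le3+256/k\le4$. The $W_1$ normal approximation gives a coupling with $\|\bar w-G\|_1\le64/\sqrt k$. By Hölder's inequality,
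$$\|\bar w-G\|_2\le\|\bar w-G\|_1^{1/3}\,\|\bar w-G\|_4^{2/3}=O(\delta).$$
Consequently
$$\mathbb E\tilde v=a+O(1),\qquad\sqrt{\operatorname{Var}\tilde v}=\omega+O(\delta),\qquad\mathbb E[\bar wf(\bar w)]=1-p+O(\delta).\tag{19}$$

For large $n$, the standard deviation of $\tilde v$ is at least $3/4$, and
$$\|\tilde v-\mathbb E\tilde v\|_4\le2\|\tilde v-a\|_4\le2(\sqrt2+\delta)\le3 .$$
This proves (18) at level $d+1$. Since $a\to\infty$ and $\omega\to1$, (19) also proves part (a).

*Step 3: correlation at one level.* Put $e_c=s_c-\rho_dw_c$ and $\bar e=k^{-1/2}\sum_ce_c$. Then
$$\mathbb Ee_c=0,\qquad\mathbb E[e_cw_c]=0,\qquad\mathbb Ee_c^2\le1 .$$
For $h>0$ define $f_h(x)=(2h)^{-1}\int_{-h}^hf(x+y)\,dy$. Then $|f_h-f|\le h$, and $f_h'$ is Lipschitz with constant $1/(2h)$.

Write $\bar w=w'+w_1/\sqrt k$, where $w'$ is independent of $(e_1,w_1)$. By symmetry,
$$\mathbb E[\bar ef_h(\bar w)]=\sqrt k\;\mathbb E\big[e_1f_h(w'+w_1/\sqrt k)\big].$$
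Expand $f_h$ about $w'$. The constant and linear terms contribute zero, so
$$|\mathbb E[\bar ef_h(\bar w)]|\le\frac{\mathbb E[|e_1|w_1^2]}{4h\sqrt k}\le\frac4{h\sqrt k}.$$
Taking $h=k^{-1/4}$ gives $|\mathbb E[\bar ef(\bar w)]|\le5k^{-1/4}=O(\delta)$.

Since $\bar s=\rho_d\bar w+\bar e$, (19) gives $\operatorname{Cov}(\bar s,\tilde v)=\rho_d(1-p)+O(\delta)$. Hence
$$\rho_{d+1}=\frac{1-p}\omega\,\rho_d+O(\delta),\qquad\sigma_{d+1}=\sqrt k\,\sigma_d\,\big(\omega+O(\delta)\big).\tag{20}$$

*Step 4: iteration.* We have $\rho_0=1$, $pL=4\log a$ and $L\delta\le1/\log n$. By (17) and (20),
$$1-\rho_L\le\frac{3pL}{a^2}+O(L\delta)=O\Big(\frac{\log a}{a^2}\Big)=O(\eta_n^2),$$
$$\sigma_L\le\sqrt{nV}\,e^{-pL/2+O(L\delta)}=O(\sqrt n/a^2).$$
By part (a), $\|v_L\|_2\le(2a+1)\sigma_L=O(\sqrt n/a)=O(\eta_n\sqrt n)$.

Finally, put
$$\hat s=n\,\mathbb E\xi_1+\sqrt{bk^LV}\;\frac{v_L-\mu_L}{\sigma_L}.$$
Fewer than $k^L\le\sqrt n$ of the $n$ summands lie outside the tree. Therefore
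$$\Big\|\sum_{t\le n}\xi_t-\hat s\Big\|_2\le\sqrt{2(1-\rho_L)nV}+n^{1/4}\sqrt V=O(\eta_n\sqrt n).\qquad∎$$

## Appendix B: Proofs of the Converses

Fix a DMC with $V>0$, and consider $(\ell,M,r,1/\ell)$ IR codes with $\ell\to\infty$. Stopping times refer to the filtration $\mathcal F_t=\sigma\{U,W,Y^t\}$. The increments of $S_t$ are bounded, and their conditional means $D(P_{Y|X=X_t}\|P_Y^*)$ lie in $[0,C]$. Thus $S_t$ is a submartingale and $\mathbb ES_\tau\le\ell C$.

**Lemma 3.**

(a) $\mathbb E(\log M-S_\tau)^+=O(\log\ell)$.

(b) For every stopping time $\tau'\le\tau$,
$$\ell C-\log M\ge\mathbb E(S_{\tau'}-\log M)^+-O(\log\ell).$$

(c) Suppose $\log M\ge\ell C-O(\sqrt\ell)$. Then $\tau/\ell\to1$ in probability, and for every $\delta>0$,
$$\mathbb P\Big[\sum_{t\le\tau}V(X_t)<(1-\delta)V\ell\Big]\to0 .$$

*Proof.* (a) Give each sequence of lengths the weight
$$\pi=\prod_{j\le K}\frac1{2I_j(I_j+1)}.$$
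These weights sum to one over all nonempty finite sequences. Since $\log I\le\log\ell+I/\ell$, we have $\mathbb E\log(1/\pi)\le r\log(4\ell^2)+2$. Put
$$\Theta_1=\pi Me^{-S_\tau}1\{\hat W=W\},\qquad\Theta_2=\pi e^{-S_\tau}.$$

Fix $U$ and a sequence of lengths with total $t$. Multiplication by $e^{-S_t}$ turns the channel probability of $y^t$ into at most $(P_Y^*)^t(y^t)$. Each $y^t$ is decoded to only one message. Summing over messages and sequences of lengths gives $\mathbb E\Theta_1\le1$ and $\mathbb E\Theta_2\le1$. In the same way, for any sets $\mathcal B_t\subseteq\mathcal Y^t$,
$$\mathbb E[\Theta_1;Y^\tau\in\mathcal B_\tau]\le\sup_t\,(P_Y^*)^t(\mathcal B_t).\tag{21}$$

Using $\log x\le x$,
$$(\log M-S_\tau)^+\le\Theta_1+\Theta_2+\log(1/\pi)+1\{\hat W\ne W\}\log M .$$
The expectation of the right side is at most $(\log M)/\ell+O(\log\ell)$. Together with $\mathbb ES_\tau\le\ell C$, this first gives $\log M=O(\ell)$ and then gives (a).

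(b) For $\tau'=\tau$, combine (a) with $\ell C-\log M\ge\mathbb E[S_\tau-\log M]$. The general case follows from optional stopping and Jensen's inequality.

(c) Let $A_\tau=\sum_{t\le\tau}D(P_{Y|X=X_t}\|P_Y^*)\le C\tau$. The stopped martingale $S_\tau-A_\tau$ has second moment $O(\ell)$. By (a) and the hypothesis, $\mathbb E(\ell C-A_\tau)^+=O(\sqrt\ell)$. Since $\mathbb E\tau\le\ell$, it follows that
$$\mathbb E|\tau-\ell|=O(\sqrt\ell),\qquad\mathbb E[C\tau-A_\tau]=O(\sqrt\ell).$$
Hence $\tau/\ell\to1$ and $A_\tau/\tau\to C$ in probability.

For $t\ge\ell/2$, let $\mathcal B_t$ contain the sequences whose type is at least a fixed positive distance from $P_Y^*$. For smaller $t$, let $\mathcal B_t$ be empty. The right side of (21) is then exponentially small in $\ell$. By (b) and Markov's inequality, $\log\Theta_1\ge-\ell^{2/3}$ with probability tending to one. So the type of $Y^\tau$ tends to $P_Y^*$ in probability.

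Let $\hat P$ be the type of $X^\tau$. For each $y$, the stopped martingale $\sum_{t\le\tau}(1\{Y_t=y\}-P_{Y|X}(y|X_t))$ has second moment at most $\ell$. Therefore, in probability,
$$\hat PP_{Y|X}\to P_Y^*,\qquad\sum_x\hat P(x)\,D(P_{Y|X=x}\|P_Y^*)\to C .$$
An input distribution that satisfies both relations exactly achieves capacity. By compactness, $\hat P$ approaches the set of such distributions in probability. This proves (c). ∎

In the remaining proofs we pass to a subsequence along which $(\ell C-\log M)/\sqrt\ell$ tends to its lower limit. If that limit is $+\infty$, there is nothing to prove. We may therefore assume the hypothesis of Lemma 3(c). Fix $\delta\in(0,1)$ and put
$$D_j=\frac{S_{n_j}-\log M}{\sqrt{V\ell}},\qquad\Gamma_j=\Big\{\sum_{t\le n_j}V(X_t)\ge(1-\delta)V\ell\Big\}.$$
By Lemma 3(a) and (c),
$$\mathbb P[\Gamma_K,\ D_K>-\delta]\to1 .\tag{22}$$

*Proof of the converse in Thm. 1.* It suffices to bound $M^*$. For $r\ge2$, Lemma 3(b) gives $\log M\le\ell C+O(\log\ell)$.

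Let $r<2$. Then $\mathbb P[K=1]\ge2-r$, so (22) gives
$$\mathbb P[\Gamma_1,\ D_1>-\delta]\ge2-r-o(1).$$
Given $(U,W)$, the first transmission and the event $\Gamma_1$ are determined, and $S_{n_1}$ is a sum of independent bounded variables. On $\Gamma_1$, the conditional law of $D_1+\delta$ is therefore within $O(\ell^{-1/2})$ of that of $\sigma(G+z)$, in both Kolmogorov and $W_1$ distance. Here $\sigma\ge\sqrt{1-\delta}$ and $z$ depend on $(U,W)$.

Put $\beta=\Phi(z)$ on $\Gamma_1$ and $\beta=0$ elsewhere. Then $\mathbb E\beta\ge2-r-o(1)$. Since $g$ is convex, increasing and continuous,
$$\mathbb ED_1^++\delta\ge\sqrt{1-\delta}\;\mathbb Eg(\beta)-o(1)\ge\sqrt{1-\delta}\;g(2-r)-o(1).$$
Apply Lemma 3(b) with $\tau'=n_1$, and let $\delta\to0$. ∎

*Proof of Thm. 3.* In both parts, let the channel act on the whole infinite codeword. By Markov's inequality, $\mathbb P[K\le2r]\ge1/2$.

(a) Now every $n_j$, $X^{n_j}$ and $\Gamma_j$ is determined by $(U,W)$. For $x>0$, the Berry–Esseen theorem gives
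$$\mathbb P[\Gamma_j,\ -\delta<D_j\le x]\le\frac{x+\delta}{\sqrt{2\pi(1-\delta)}}+o(1).$$
Sum over $j\le2r$, use (22), and let $\delta\to0$. This yields
$$\liminf\mathbb P[D_K>x]\ge\frac12-\frac{2rx}{\sqrt{2\pi}}.\tag{23}$$
Integrating over $0<x<\sqrt{2\pi}/(4r)$ and using Fatou's lemma gives $\liminf\mathbb ED_K^+\ge\sqrt{2\pi}/(16r)$. Lemma 3(b) completes the proof of (a).

(b) Fix $x>0$, and put
$$\theta=\log M-\ell^{1/4},\qquad\mathcal A=\big(\theta,\ \log M+x\sqrt{\tilde V\ell}\,\big].$$
Let $J$ be the first $j\le K$ with $S_{n_j}>\theta$, and let $J=K$ if there is none. Then $n_J\le\tau$ is a stopping time. By Lemma 3, with probability tending to one, $S_{n_J}>\theta$ and $\tau\le2\ell$. We claim that for each fixed $j$,
$$\mathbb P[K\ge j,\ n_j\le2\ell,\ S_{n_{j-1}}\le\theta,\ S_{n_j}\in\mathcal A]\le\frac x{\sqrt{2\pi}}+o(1).\tag{24}$$
Summing (24) over $j\le2r$ gives (23) with $(S_{n_J}-\log M)/\sqrt{\tilde V\ell}$ in place of $D_K$. Lemma 3(b) with $\tau'=n_J$ then finishes the proof as in (a).

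To prove (24), consider for $0\le s<t\le2\ell$ the disjoint events
$$E_{s,t}=\{K\ge j,\ n_{j-1}=s,\ n_j=t\}.$$
Since the code is receiver-driven, $E_{s,t}$ is determined by $(U,Y^s)$. Let $\tilde{\mathbb E}$ denote expectation when the outputs are i.i.d. from $P_Y^*$ and independent of $U$. A change of measure gives
$$\mathbb P[E_{s,t},\ S_s\le\theta,\ S_t\in\mathcal A]=\tilde{\mathbb E}\Big[1_{E_{s,t}}\,\frac1M\sum_{m=1}^M\chi_m\Big],$$
where
$$\chi_m=e^{i(X^s(m);Y^s)}\;1\{i(X^s(m);Y^s)\le\theta\}\;\mathbb P[S_t\in\mathcal A\mid X^t=X^t(m),Y^s].$$

Under $\tilde{\mathbb E}$ and given $Y^s$, the variables $\chi_m$ are i.i.d. Their second moment is at most $e^\theta$, and their mean is at most
$$q_{s,t}=\mathbb P[S_t\in\mathcal A\mid Y^s].$$
Their average therefore has conditional standard deviation at most $\sqrt{e^\theta/M}$. Summing over $(s,t)$ bounds the left side of (24) by
$$\tilde{\mathbb E}\max_{s<t\le2\ell}q_{s,t}+4\ell^2e^{-\ell^{1/4}/2}.\tag{25}$$

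Averaged over the codebook, the pairs $(X_t,Y_t)$ are i.i.d. Given $Y^s$ alone, $S_t$ is thus a sum of independent bounded variables. By the strong law of large numbers, almost surely and uniformly in $s<t\le2\ell$, its conditional mean is $tC+o(\ell)$ and its conditional variance lies between $t\tilde V-o(\ell)$ and $O(\ell)$.

Since $\theta=\ell C+o(\ell)$, Chebyshev's inequality gives $q_{s,t}=o(1)$ for $t\le(1-\delta)\ell$. For larger $t$, the Berry–Esseen theorem gives
$$q_{s,t}\le\frac{x}{\sqrt{2\pi(1-\delta)}}+o(1).$$
Substituting in (25), using $q_{s,t}\le1$ to pass to the limit, and letting $\delta\to0$ proves (24). ∎
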